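\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exmpl}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}

\begin{document}

\title{A Direct Analysis of Multi-Chart Procedures for Bayesian Quickest Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the Bayesian detection of a change whose post-change parameter is unknown. For this problem, Geng, Bayraktar and Lai introduced two multi-chart Shiryaev--Roberts procedures and bounded their false alarm probability and average detection delay under two quick convergence assumptions. We give a short, self-contained proof of their theorem. Each of the two bounds is obtained by taking the expectation of one inequality that can be read off the stopping rule. No posterior probability, auxiliary stopping time, law of large numbers, martingale theorem or renewal theorem is used, and both quick convergence assumptions are removed. The same tools give a non-asymptotic lower bound, so the optimality and $\epsilon$-optimality of the procedures also follow without outside results.
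\end{abstract}

\section{Introduction}\label{sec:intro}

A monitoring system should react soon after its data change in distribution, and should rarely react before. In Bayesian quickest change-point detection (QCD), the change-point has a geometric prior, and one minimizes the average detection delay (ADD) under a bound on the probability of false alarm (PFA). Shiryaev \cite{Shiryaev} solved this problem for known distributions. For an unknown post-change parameter, Geng, Bayraktar and Lai \cite{GBL} run one Shiryaev--Roberts (SR) chart for each point of a finite grid and stop at the first alarm. Their main theorem \cite[Theorem III.3]{GBL} states that this M-SR procedure, and a variant with maxima in place of sums, meet the false alarm constraint. It also bounds their delay in terms of the divergence from the true distribution to the grid.

In this paper, we derive that theorem from two observations. At the alarm, the sum of the charts exceeds the threshold; integrating this inequality bounds the PFA. Before the alarm, the log-likelihood ratio accumulated since the change is at most the logarithmic threshold; capping its increments and integrating bounds the ADD. The whole proof is Section \ref{subsec:main}.

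Earlier analyses of such procedures bound the PFA through the posterior probability at the stopping time \cite{GBL,Tmix}, or through Doob's maximal inequality \cite{WY,Tmix}. For the delay, three methods are closest to ours.
\begin{enumerate}
\item One may assume a rate in the strong law of large numbers, either quick convergence \cite{TV,GBL} or complete convergence \cite{Tnoniid,Tmix}. Wu and Yang \cite{WY} use a related last-exit argument for a single mismatched chart. This method can be brief once the rate is granted, but the rate is an extra hypothesis. The proof in \cite{GBL} also uses a random walk started at time one, so it has to control the pre-change increments conditionally on the absence of an alarm.
\item Following T.~L.~Lai \cite{Lai}, one may cut time into blocks, apply the weak law of large numbers to each block and sum a geometric tail. This is done in \cite[Theorem 3.3]{Tnoniid} and, for a window-limited procedure, in \cite[Theorem IV.1]{GBL}. It needs only a first moment. For a single correctly specified chart, the sufficiency of a finite divergence is already in \cite[Theorem 4]{TV}.
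\item One may dominate the delay by a first-passage time and invoke renewal theory. Typically one needs the finiteness of its mean, Wald's identity, and an overshoot estimate such as Lorden's \cite{Lorden70}. Lo and Bloch \cite{LB} recently obtained a non-asymptotic bound for a Shiryaev-type rule by this method, under a second moment condition.
\end{enumerate}

Each of these methods rests on a limit theorem or a renewal estimate that is assumed or proved elsewhere. The proof below needs neither, because it works with finite sums and with the detection rule itself. Its ingredients are classical. The change of measure, and the independence argument behind Wald's identity, belong to the theory of sequential tests \cite{Wald}. Starting the sum at the change-point is standard \cite{Lorden71,TV}. Adding up the charts amounts to a uniform mixture, as in \cite{Tmix}. Capping the increments comes from the textbook proof of the elementary renewal theorem; see \cite{Gut}. Our contribution is to show that these steps alone prove the theorem of \cite{GBL}, under weaker hypotheses.

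Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:con} comments on their scope.

\section{Model}\label{sec:model}

Let $g$ and $f_\lambda$, $\lambda\in\Lambda$, be probability densities with respect to a common $\sigma$-finite measure. Under $P_k^\lambda$, the observations $X_1,X_2,\ldots$ are independent, and $X_q$ has density $g$ for $q<k$ and $f_\lambda$ for $q\ge k$. Under $P_\infty$, they are independent with density $g$. Under $P_\pi^\lambda$, the change-point $t$ satisfies
\[
P(t=k)=\rho(1-\rho)^{k-1},\qquad k\ge1,
\]
and the observations have law $P_k^\lambda$ given $t=k$. Here $0<\rho<1$, and we write $\kappa:=|\log(1-\rho)|$. Expectations carry the same indices as the measures.

For a stopping time $\tau$ of the filtration $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, put
\[
\ADD(\tau;\lambda):=\E_\pi^\lambda[(\tau-t)^+],\qquad \PFA(\tau):=P_\pi^\lambda(\tau<t).
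\]
Since $P_k^\lambda=P_\infty$ on $\mathcal F_n$ for $k>n$, and $P(t>n)=(1-\rho)^n$, we have
\begin{equation}\label{eq:pfa}
\PFA(\tau)=\sum_{n}(1-\rho)^nP_\infty(\tau=n),
\end{equation}
whatever the value of $\lambda$. The goal is a small ADD for every $\lambda$, subject to $\PFA(\tau)\le\alpha$ for a given $\alpha\in(0,1)$.

Let $D(f,h):=\int f\log(f/h)$ be the Kullback--Leibler divergence. It is finite exactly when $\log(f/h)$ is integrable under $f$, since the negative part has integral at most $\int h=1$. We assume that $D(f_\lambda,g)<\infty$ for all $\lambda\in\Lambda$, as is implicit in \cite[(21)--(25)]{GBL}. The set $\{g=0\}$ is then null under every density, and we discard it.

\section{Multi-Chart Procedures and Their Performance}\label{sec:results}

\subsection{The two procedures}

Define
\[
Y_q^\lambda:=\log\frac{f_\lambda(X_q)}{g(X_q)}+\kappa,\qquad S_{k:n}^\lambda:=\sum_{q=k}^nY_q^\lambda .
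\]
For $k\le n$, the density of $P_k^\lambda$ with respect to $P_\infty$ on $\mathcal F_n$ is $\prod_{q=k}^n f_\lambda(X_q)/g(X_q)$. In the present notation, this reads
\begin{equation}\label{eq:lr}
(1-\rho)^n\,e^{S_{k:n}^\lambda}\,dP_\infty=(1-\rho)^{k-1}\,dP_k^\lambda\quad\text{on }\mathcal F_n .
\end{equation}

Fix a grid $\Lambda_D=\{\lambda_0,\ldots,\lambda_{I-1}\}\subseteq\Lambda$ and a threshold $B\ge1$. The M-SR procedure and the modified M-SR procedure of \cite{GBL} are, respectively,
\begin{align*}
\tau_R&:=\inf\Big\{n\ge1:\ \max_{i}\ \sum_{k=1}^n e^{S_{k:n}^{\lambda_i}}>B\Big\},\\
\tau_C&:=\inf\Big\{n\ge1:\ \max_{i}\ \max_{1\le k\le n}e^{S_{k:n}^{\lambda_i}}>B\Big\},
\end{align*}
with $\inf\emptyset=\infty$. A sum of nonnegative terms is at least their maximum, so $\tau_R\le\tau_C$.

\subsection{Delay bounds and $\epsilon$-optimality}

The results involve the two rates
\[
d^*(\lambda):=D(f_\lambda,g)+\kappa,\qquad d(\lambda):=d^*(\lambda)-\min_{i}D(f_\lambda,f_{\lambda_i}).
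\]
The first limits what any procedure can achieve. The following bound implies the asymptotic one that \cite[Theorem III.1]{GBL} takes from \cite{TV}. It is used only in Corollary \ref{cor:opt}.

\begin{thm}[Lower bound]\label{thm:lower}
If $\PFA(\tau)\le\alpha$, then for every $\lambda\in\Lambda$,
\[
\ADD(\tau;\lambda)\ge\frac{|\log\alpha|-2}{d^*(\lambda)}-1 .
\]
\end{thm}
\begin{proof}
The argument is given in Section \ref{subsec:lower}.
\end{proof}

The main result is \cite[Theorem III.3]{GBL} without its quick convergence assumptions.

\begin{thm}[Main theorem]\label{thm:main}
Let $B=I/(\rho\alpha)$. Then $\PFA(\tau_C)\le\PFA(\tau_R)\le\alpha$ for every $\alpha\in(0,1)$. Moreover, for every $\lambda\in\Lambda$ with $d(\lambda)>0$, as $\alpha\to0$,
\[
\ADD(\tau_R;\lambda)\le\ADD(\tau_C;\lambda)\le
\frac{|\log\alpha|\,(1+o(1))}{D(f_\lambda,g)-\min_iD(f_\lambda,f_{\lambda_i})+|\log(1-\rho)|}.
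\]
\end{thm}
\begin{proof}
The argument is given in Section \ref{subsec:main}.
\end{proof}

\begin{rmk}
The denominator above is $d(\lambda)$. Its positivity is tacit in \cite{GBL}, since otherwise the bound is undefined or negative.
\end{rmk}

Dividing the lower bound by the upper bound gives the optimality statements of \cite{GBL}.

\begin{cor}\label{cor:opt}
Let $B=I/(\rho\alpha)$ and $\tau_0\in\{\tau_R,\tau_C\}$. If $d(\lambda)>0$, then
\[
\liminf_{\alpha\to0}\frac{\inf\{\ADD(\tau;\lambda):\PFA(\tau)\le\alpha\}}{\ADD(\tau_0;\lambda)}
\ge1-\frac{\min_iD(f_\lambda,f_{\lambda_i})}{d^*(\lambda)} .
\]
Thus both procedures are first-order optimal at every grid point. If $\epsilon\in(0,1)$ and $\min_iD(f_\lambda,f_{\lambda_i})\le\epsilon\,d^*(\lambda)$ throughout $\Lambda$, they are asymptotically $\epsilon$-optimal, in the sense that the left-hand side is at least $1-\epsilon$ for all $\lambda\in\Lambda$.
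\end{cor}

\begin{exmpl}
The hypotheses of Theorem \ref{thm:main} are strictly weaker than those of \cite{GBL}. On $(0,\infty)$, take $g(x)=e^{-x}$ and $f_\lambda(x)=\lambda(1+x)^{-\lambda-1}$, with $\Lambda=[3/2,2]$ and $2\in\Lambda_D$. For the grid point $\lambda_i=2$,
\[
Y_q^{\lambda_i}=X_q-3\log(1+X_q)+\log2+\kappa .
\]
Under $f_\lambda$, this variable has infinite variance and mean
\[
m=\frac1{\lambda-1}-\frac3\lambda+\log2+\kappa\ \ge\ \log 2-\frac1\lambda\ >\ 0 .
\]
As $D(f_\lambda,g)<\infty$ and $d(\lambda)\ge m$, Theorem \ref{thm:main} applies to every $\lambda\in\Lambda$. Quick convergence would require, for each $\varepsilon>0$, that the last $n$ with $|S_{1:n}^{\lambda_i}/n-m|>\varepsilon$ have finite mean. This would give $\sum_nP_1^\lambda(|S_{1:n}^{\lambda_i}/n-m|>\varepsilon)<\infty$ for each $\varepsilon>0$. For independent, identically distributed summands, such convergence forces a finite variance, by a theorem of Erd\H{o}s \cite{Erdos}. Hence quick convergence fails.
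\end{exmpl}

\section{Proof}\label{sec:proof}

\subsection{Proof of the main theorem}\label{subsec:main}

We need one lemma for the false alarm and one for the delay.

\begin{lem}\label{lem:pfa}
$\PFA(\tau_R)\le I/(\rho B)$.
\end{lem}
\begin{proof}
On $\{\tau_R=n\}$ we have $B<\sum_i\sum_{k\le n}e^{S_{k:n}^{\lambda_i}}$. Hence, by \eqref{eq:pfa} and \eqref{eq:lr},
\begin{align*}
B\cdot\PFA(\tau_R)
&\le\sum_i\sum_{k\ge1}\sum_{n\ge k}(1-\rho)^n\,\E_\infty\big[e^{S_{k:n}^{\lambda_i}};\,\tau_R=n\big]\\
&=\sum_i\sum_{k\ge1}(1-\rho)^{k-1}\sum_{n\ge k}P_k^{\lambda_i}(\tau_R=n)\ \le\ \frac I\rho .\qedhere
\end{align*}
\end{proof}

Now fix $\lambda$ with $d(\lambda)>0$, and a grid point $\lambda_i$ that minimizes $D(f_\lambda,f_{\lambda_i})$. Writing $\log(f_{\lambda_i}/g)=\log(f_\lambda/g)-\log(f_\lambda/f_{\lambda_i})$ shows that $Y_1^{\lambda_i}$ is integrable under $P_1^\lambda$, with mean $d(\lambda)$. By dominated convergence,
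\begin{equation}\label{eq:dc}
d_c:=\E_1^\lambda\big[\min\{Y_1^{\lambda_i},c\}\big]\longrightarrow d(\lambda)\quad\text{as }c\to\infty .
\end{equation}

\begin{lem}\label{lem:add}
If $c>0$ and $d_c>0$, then $\E_k^\lambda[(\tau_C-k+1)^+]\le(\log B+c)/d_c$ for every $k\ge1$.
\end{lem}
\begin{proof}
For every integer $N\ge k$,
\begin{equation}\label{eq:path}
\sum_{q=k}^N\min\{Y_q^{\lambda_i},c\}\,\mathbf 1_{\{\tau_C\ge q\}}\le\log B+c .
\end{equation}
Indeed, the sum vanishes if $\tau_C<k$. Otherwise it ends at $n=\min\{\tau_C,N\}$, and its last term is at most $c$. The earlier terms, if there are any, add up to at most $S_{k:n-1}^{\lambda_i}$, which is at most $\log B$ because $n-1<\tau_C$.

The event $\{\tau_C\ge q\}$ belongs to $\mathcal F_{q-1}$, so under $P_k^\lambda$ it is independent of $X_q$. Taking expectations in \eqref{eq:path} therefore gives
\[
d_c\sum_{q=k}^NP_k^\lambda(\tau_C\ge q)\le\log B+c .
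\]
As $N\to\infty$, the sum increases to $\E_k^\lambda[(\tau_C-k+1)^+]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\tau_R\le\tau_C$ and $B=I/(\rho\alpha)$, Lemma \ref{lem:pfa} gives $\PFA(\tau_C)\le\PFA(\tau_R)\le\alpha$. For the delay, take $c=\sqrt{\log B}$ and note that $\log B=|\log\alpha|+\log(I/\rho)$. By \eqref{eq:dc}, $d_c\to d(\lambda)>0$ as $\alpha\to0$. For small $\alpha$, averaging Lemma \ref{lem:add} over the prior yields
\[
\ADD(\tau_R;\lambda)\le\ADD(\tau_C;\lambda)\le\frac{\log B+\sqrt{\log B}}{d_c}=\frac{|\log\alpha|}{d(\lambda)}(1+o(1)).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}\label{subsec:lower}

We adapt Wald's convexity argument for the expected length of a sequential test \cite{Wald}. A related non-asymptotic information bound, for a model with controlled sensing, appears in \cite{LB}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
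We may assume that $\ADD(\tau;\lambda)<\infty$. The event $A:=\{t\le\tau<\infty\}$ then has $P_\pi^\lambda(A)\ge1-\alpha$. On $A$, put
\[
W:=S_{t:\tau}^\lambda+(t-1)\kappa-|\log\alpha| .
\]
By \eqref{eq:lr} and \eqref{eq:pfa}, for every $k$,
\[
\sum_{n\ge k}(1-\rho)^{k-1}\,\E_k^\lambda\big[e^{-S_{k:n}^\lambda};\,\tau=n\big]
\le\sum_{n\ge k}(1-\rho)^nP_\infty(\tau=n)\le\alpha .
\]
Dividing by $\alpha$ and averaging over the prior gives $\E_\pi^\lambda[e^{-W};A]\le1$. Since $W\ge1-e^{-W}$, it follows that $\E_\pi^\lambda[W;A]\ge-\alpha$.

On the other hand, the independence used in Lemma \ref{lem:add} gives
\[
\E_\pi^\lambda[S_{t:\tau}^\lambda;A]
=\sum_{k\ge1}P(t=k)\sum_{q\ge k}\E_k^\lambda\big[Y_q^\lambda\,\mathbf 1_{\{\tau\ge q\}}\big]
=d^*(\lambda)\,\E_\pi^\lambda[(\tau-t+1)^+].
\]
The interchange is justified because the same computation with $|Y_q^\lambda|$ has a finite result. Also $\kappa\,\E_\pi^\lambda[t-1]=\kappa/(e^\kappa-1)\le1$. Therefore
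\[
-\alpha\le\E_\pi^\lambda[W;A]\le d^*(\lambda)\big(\ADD(\tau;\lambda)+1\big)+1-(1-\alpha)|\log\alpha| .
\]
The theorem follows because $\alpha(1+|\log\alpha|)\le1$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have proved the main theorem of \cite{GBL} by integrating two inequalities supplied by the stopping rules. Finite divergences replace the quick convergence assumptions, and the underlying delay bound is non-asymptotic and uniform in the change-point. Like the theorem itself, the argument is aimed at the first-order term; when second moments are finite, an overshoot estimate \cite{Lorden70} gives a smaller remainder. The window-limited extension \cite[Theorem IV.1]{GBL} is a separate result, which we have not reproved.

\end{document}
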